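# The Limits of Information in Vertical Markets with Linear Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A supplier that sets its wholesale price without knowing demand may price its retailers out of the market. Comparing it with a fully informed supplier leaves open what other information arrangements can achieve.

**Academic/practical relevance:** This question has been answered for buyers who want a single unit. We answer it for linear demand, where every positive price distorts quantity.

**Methodology:** A supplier sells at a per-unit price to symmetric Cournot retailers. The demand intercept is any positive random variable with finite second moment, and the retail price is not truncated at zero. We allow every information structure, fixed in advance, in which the retailers have common information that includes the supplier's.

**Results:** We determine the entire set of equilibrium payoffs explicitly. If the retailers know demand exactly, the Pareto frontier is a line segment. One disclosure policy then maximizes retailer profit, consumer surplus and total welfare together. It produces trade in every state, never raises the price and leaves the supplier's expected profit unchanged. We give this policy in closed form for a class containing all log-concave densities. Exact attainment uses favorable tie-breaking, but the same payoffs can be guaranteed approximately without it. The method also gives the Pareto frontier of third-degree price discrimination across linear demand curves with heterogeneous slopes and intercepts, under finite-moment conditions.

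**Managerial implications:** Retailers who know demand gain from a suitable disclosure exactly when the uninformed supplier's price sometimes shuts them out. Their maximal gain is proportional to the first-best surplus of those states.

**Keywords:** Monopoly Pricing; Demand Uncertainty; Information Sharing; Price Discrimination; Mean Residual Demand; Stochastic Orders

## 1. Introduction

Retailers usually know more about demand than their suppliers, and how much more is partly a matter of choice. Retailers decide which data to collect and pass upstream, and platforms and regulators decide who may see them. These choices move the wholesale price, and with it every payoff in the chain.

Leonardos, Melolidakis and Koki (2022), henceforth LMK, study two arrangements in a market with linear demand and random intercept $\alpha$. An informed supplier charges $\alpha/2$. An uninformed supplier charges a fixed point $r^*$ of the *mean residual demand* (MRD) function $m(r)=\mathbb E[\alpha-r\mid\alpha>r]$, and trade fails when $\alpha\le r^*$. The probability of this failure can reach $1-e^{-1}$ even when $m$ is nonincreasing. LMK compare realized profits in the two markets and note that the two tiers have conflicting incentives over disclosure. We ask which expected payoffs can arise when the information of both tiers varies, and which information is best.

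**Model.** We keep their market. The retailers observe an arbitrary common signal and form an estimate $X$ of $\alpha$. The supplier observes an arbitrary part of their information and sets a price $\rho$. Up to constants, the supplier earns $S=\mathbb E[\rho(X-\rho)_+]$, while retailers and consumers receive $R=\mathbb E(X-\rho)_+^2$.

**Results.** Let $\mu=\mathbb E\alpha$ and $M=\mathbb E\alpha^2<\infty$. Our main result, Theorem 3.5, states that $(S,R)$ arises in an equilibrium under some such information structure if and only if

$$\mu^2/4\le S\le M/4\qquad\text{and}\qquad S\le R\le\Phi(S)-3S .$$

The function $\Phi$ is an explicit integral of the quantile function of $\alpha$, given in (6). No density or unimodality is assumed.

When the retailers know $\alpha$, the Pareto frontier is the segment $R=M-3S$ with $S_0\le S\le M/4$, where $S_0$ is the uninformed supplier's profit (Theorem 3.3). The best disclosure raises $R$ by exactly $\mathbb E[\alpha^2;\alpha<r^*]$. It removes the no-trade event at no cost to the supplier. If $\alpha$ has a density $f$ with $a^3f(a)$ quasi-concave, this disclosure has a closed form (Theorem 4.1).

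Under LMK's unimodality condition, with interval support and a positive no-trade probability, the retailers do strictly better still by not learning $\alpha$ exactly. They should learn low and high demand and blur an interval around $r^*$, whose endpoints are determined by the MRD function (Theorem 4.2).

For every admissible distribution, full information maximizes industry profit when there are at least two retailers (Corollary 5.1). Finally, Theorem 5.2 treats price discrimination across a population of linear or power demand curves. The largest welfare gain from any segmentation equals the first-best surplus of the markets that uniform pricing leaves unserved.

### 1.1. Related Literature

The closest results concern unit demand. Bergemann, Brooks and Morris (2015) characterize the payoffs that seller information can produce when the buyer is informed. Roesler and Szentes (2017) vary the buyer's information instead. Kartik and Zhong (2023) vary both and allow interdependent values. We borrow two ideas from this work. Lemma 3.2 adapts the extreme-point decomposition of the first paper, and the Pareto distributions in Theorem 3.5 play the role of the truncated Pareto distributions of the second.

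With unit demand, trade in every state is efficient, so total surplus bounds the payoffs. With linear demand that bound is never attained, and the conclusions change. Kartik and Zhong show that an uninformed seller suffices to generate every payoff available with a better-informed buyer. Here, every point of the upper boundary with $S>\mu^2/4$ requires the supplier to have some information.

For downward-sloping demand, Pigou (1920) and Robinson (1933) showed that discrimination across linear markets leaves output unchanged if all markets are served, so that it cannot raise welfare. Farboodi, Haghpanah and Shourideh (2025) characterize when welfare is monotone in the seller's information. For linear demand this requires all intercepts to lie within a factor of two, which rules out exclusion. The no-exclusion case of our identities (3) and (10) is a borderline case of their Corollary 2. It is also known that opening markets can give Pareto improvements (Hausman and MacKie-Mason, 1988), and Malueg and Schwartz (1994) obtain such improvements by grouping linear markets. We find the exact optimum over all segmentations, with exclusion allowed. Bergemann, Heumann and Wang (2026) study consumer-optimal segmentation when the seller offers nonlinear menus, which is a different problem.

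In operations, Li (2002) finds that retailers do not voluntarily share demand information with a price-setting supplier in a linear model with interior orders. Guo (2009) and Li and Petruzzi (2017) show that better demand information can hurt members of a channel. Candogan and Gurkan (2025) apply Bayesian persuasion (Kamenica and Gentzkow, 2011) to a supplier that chooses a production quantity. To our knowledge, the payoff set under wholesale pricing has not been determined before.

### 1.2. Outline

Section 2 defines the model and Section 3 characterizes the attainable payoffs. Section 4 derives optimal information structures. Section 5 treats market performance and price discrimination, and Section 6 concludes.

## 2. The Model

A supplier with zero marginal cost sells to $n\ge1$ retailers who compete in quantities. The retail price is $\alpha-\sum_iq_i$. As is usual in linear models of information sharing, it is not truncated at zero. This convention matters only when the retailers do not know $\alpha$.

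The demand level $\alpha>0$ has distribution $F$, tail $\bar F=1-F$, mean $\mu$ and second moment $M<\infty$. Atoms are allowed. We write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$.

An *information structure* is a pair of $\sigma$-fields $\mathcal S\subseteq\mathcal R$ on a probability space carrying $\alpha$. It is fixed in advance and commonly known. The supplier observes $\mathcal S$ and chooses a price $\rho\ge0$. Any randomization it uses may be included in both $\sigma$-fields. The retailers observe $\mathcal R$, and their estimate of demand is $X=\mathbb E[\alpha\mid\mathcal R]>0$, whatever price is posted. We call them *informed* if $X=\alpha$.

At price $r$, each retailer orders $(X-r)_+/(n+1)$ in the unique Cournot equilibrium. Put $\pi(x,p)=p(x-p)_+$ and

$$S=\mathbb E\,\pi(X,\rho),\qquad R=\mathbb E(X-\rho)_+^2 .$$

Supplier profit, total retailer profit and consumer surplus have the respective expectations

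$$\frac{n}{n+1}S,\qquad \frac{n}{(n+1)^2}R,\qquad \frac{n^2}{2(n+1)^2}R. \tag{1}$$

For a measure $\nu$ with finite second moment, let $\Pi_\nu(p)=\int\pi(x,p)\,\nu(dx)$. Since $\pi(x,p)\le x^2/4$, this function is continuous and vanishes at infinity, so it has a maximum. Let $r^*$ be a maximizer of $\Pi_F$, and let

$$S_0=\Pi_F(r^*),\qquad R_0=\mathbb E(\alpha-r^*)_+^2 .$$

These are the payoffs in LMK's stochastic market.

For a nonnegative integrable $Y$, let $Q_Y$ be its nonincreasing quantile function on $(0,1)$, and let $K_Y(w)=\int_0^wQ_Y(u)\,du$. The following statements are equivalent (Strassen, 1965; Shaked and Shanthikumar, 2007, Section 3.A):

- $Y$ is smaller than $Z$ in the convex order, written $Y\preceq_{\rm cx}Z$.
- $K_Y\le K_Z$ on $[0,1]$, with equality at $1$.
- $Y$ and $Z$ can be coupled so that $\mathbb E[Z\mid Y]=Y$.

The third statement shows that $\mathbb EY^2\le\mathbb EZ^2$. If these moments are finite and equal, then $Y$ and $Z$ have the same law.

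**Definition 2.1.** An *outcome* is a joint law of $(X,\rho)$ such that $X\preceq_{\rm cx}\alpha$ and

$$\mathbb E\big[h(\rho)\,(\pi(X,\rho)-\pi(X,p))\big]\ge0 \tag{2}$$

for all $p\ge0$ and all bounded continuous $h\ge0$.

Let $\nu_r$ be the law of $X$ given $\rho=r$. By continuity in $p$, condition (2) says that almost every price $r$ maximizes $\Pi_{\nu_r}$.

Every equilibrium induces an outcome, by conditioning the supplier's optimality condition on $\rho$. Conversely, given an outcome, draw $\alpha\sim F$ with $\mathbb E[\alpha\mid X]=X$, independently of $\rho$ given $X$. Then $\mathcal S=\sigma(\rho)$ and $\mathcal R=\sigma(X,\rho)$ support the outcome as an equilibrium. It therefore suffices to study outcomes. Both defining conditions are preserved by mixtures, so the set of attainable pairs $(S,R)$ is convex.

## 3. Equilibrium analysis: attainable payoffs

### 3.1. Two lemmas

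The first lemma applies the fixed-point equation $r=m(r)$ to each posterior and averages the result.

**Lemma 3.1.** *In every outcome, $P(X=\rho)=0$ and $\mathbb E[(X-2\rho)\mathbf 1_{\{X>\rho\}}\mid\rho]=0$. Moreover,*

$$R+3S=\mathbb E[X^2;X>\rho], \tag{3}$$

$$R-S=\mathbb E[(X-2\rho)^2;X>\rho]. \tag{4}$$

*Proof.* Let $r$ maximize $\Pi_{\nu_r}$. Since $X>0$, the maximum is positive and $r>0$. The right derivative at $r$ is $d=\int_{x>r}(x-2r)\,\nu_r(dx)$, and the left derivative is $d-r\nu_r(\{r\})$. Optimality gives $d\le0\le d-r\nu_r(\{r\})$. Hence $d=0$ and $\nu_r(\{r\})=0$, which proves the first two claims. Next,

$$(x-r)^2+3r(x-r)=x^2+r(x-2r),$$

$$(x-r)^2-r(x-r)=(x-2r)^2+r(x-2r).$$

Integrate both over $\{X>\rho\}$, where every term is bounded by a multiple of $X^2$. The term $\rho(X-2\rho)$ integrates to zero because $d=0$. ∎

By (3), retailers and consumers want trade in as many states as possible, with as little supplier profit as possible. The next lemma shows that these aims are compatible. We state it for a general profit function, for use in Section 5.2.

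**Lemma 3.2.** *Let $\pi:[0,\infty)^2\to[0,\infty)$ be continuous, nondecreasing in its first argument, and positive exactly when $0<p<x$. Let $V(x)=\max_p\pi(x,p)$, and let $X\ge0$ satisfy $\mathbb EV(X)<\infty$. Then $X$ can be coupled with a price $\rho$ so that (2) holds and*

$$0\le\rho\le X,\qquad \mathbb E\,\pi(X,\rho)=\sup_p\mathbb E\,\pi(X,p).$$

*Proof.* *Step 1: finitely many values.* An atom at zero earns nothing at any price and can be assigned the price $0$. So suppose that all values of $X$ are positive, and let $r$ maximize $\mathbb E\pi(X,\cdot)$.

Let $\mathcal K$ be the set of probability measures $\nu$ on these values for which $r$ maximizes $\Pi_\nu$. It is a finite-dimensional compact convex set containing the law of $X$. That law is therefore a finite mixture $\sum_ic_i\nu_i$ of extreme points of $\mathcal K$.

Let $\nu$ be an extreme point, $a$ the smallest point of its support, and $r_\nu$ the smallest maximizer of $\Pi_\nu$. We claim that $r_\nu\le a$. Suppose instead that $a<r_\nu$. Then $r>a$ and

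$$\max_{0\le p\le a}\Pi_\nu(p)<\Pi_\nu(r).$$

Changing the mass at $a$ does not affect profit at any price $p\ge a$. Hence both measures $(\nu\pm\varepsilon\delta_a)/(1\pm\varepsilon)$ belong to $\mathcal K$ for small $\varepsilon>0$. Since $\nu$ is a proper mixture of them, they equal $\nu$, so $\nu=\delta_a$. But every maximizer of $\Pi_{\delta_a}$ lies below $a$. This contradiction proves the claim.

Now choose $i$ with probability $c_i$, draw $X$ from $\nu_i$ and set $\rho=r_{\nu_i}$. Then (2) holds and $\rho\le X$. As $r$ is also optimal for each $\nu_i$, the profit is $\sum_ic_i\Pi_{\nu_i}(r)=\mathbb E\pi(X,r)$.

*Step 2: the general case.* Apply Step 1 to $X_j=\min\{j,2^{-j}\lfloor2^jX\rfloor\}$ to obtain prices $\rho_j\le X_j$. The laws of $(X_j,\rho_j)$ are tight, so a subsequence converges weakly. The limit has the law of $X$ as its first marginal and is carried by the closed set $\{\rho\le X\}$.

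The integrand in (2) and the function $\pi$ are continuous and bounded in absolute value by a multiple of $V(x)$. Since $V(X_j)\le V(X)$, they are uniformly integrable along the sequence. Thus (2) passes to the limit, and along the subsequence

$$\mathbb E\pi(X,\rho)=\lim_j\ \sup_p\mathbb E\pi(X_j,p)\le\sup_p\mathbb E\pi(X,p).$$

The reverse inequality is (2) with $h=1$. ∎

### 3.2. Informed retailers

We return to $\pi(x,p)=p(x-p)_+$.

**Theorem 3.3 (Frontier with informed retailers).** *Suppose that $X=\alpha$.*

*(a) Every outcome satisfies $S_0\le S\le M/4$ and $R\le M-3S$. For each $S$ in this interval, some outcome has $R=M-3S$.*

*(b) Some outcome has $\rho<\alpha$ and $\rho\le r^*$ almost surely, with*

$$S=S_0,\qquad R=M-3S_0=R_0+\mathbb E[\alpha^2;\alpha<r^*].$$

*Proof.* (b) Take the outcome given by Lemma 3.2. It has $S=S_0$, and $\rho<\alpha$ by Lemma 3.1. Hence (3) gives $R=M-3S_0$. Applying Lemma 3.1 to the constant price $r^*$ gives $R_0+3S_0=M-\mathbb E[\alpha^2;\alpha<r^*]$, which yields the second formula for $R$.

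The nonnegative difference $\Pi_{\nu_r}(r)-\Pi_{\nu_r}(r^*)$ has mean $S-S_0=0$. So $r^*$ also maximizes $\Pi_{\nu_r}$, for almost every $r$. Since $\nu_r$ is carried by $(r,\infty)$, the function $\Pi_{\nu_r}$ is strictly concave on $[0,r]$. Therefore $r$ is its smallest maximizer, and $r\le r^*$.

(a) Condition (2) gives $S\ge S_0$, and (3) and (4) give $4S\le R+3S\le M$. The price $\rho=\alpha/2$ yields $(M/4,M/4)$. Mixing it with the outcome in (b) gives the whole segment. ∎

Because the price never rises, the disclosure in (b) weakly benefits retailers and consumers in every state. Part (a) also explains why models with interior orders find no incentive to share information. If $P(\alpha<r^*)=0$, disclosing nothing is already optimal for the retailers.

**Example 3.4 (Two demand levels).** Let $\alpha$ equal $1$ or $5$ with equal probability. Then $r^*=5/2$ and $S_0=R_0=25/8$. Send the message "low" always when $\alpha=1$, and with probability $1/15$ when $\alpha=5$. After this message the supplier is indifferent between the prices $5/8$ and $5/2$. If it chooses $5/8$, then $S$ is unchanged and $R=29/8$, which is the maximum.

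### 3.3. General information structures

Write $Q=Q_\alpha$ and $K=K_\alpha$. For $S\ge\mu^2/4$, define

$$K_S(w)=\min\{K(w),\,2\sqrt{Sw}\},\qquad I_S=\{w\in(0,1):K(w)>2\sqrt{Sw}\}. \tag{5}$$

The function $K_S$ is continuous, increasing and concave, with $K_S(0)=0$ and $K_S(1)=\mu$. Its derivative is therefore the quantile function of a random variable $X_S\preceq_{\rm cx}\alpha$. This derivative equals $\sqrt{S/w}$ on $I_S$ and equals $Q$ almost everywhere else. Thus

$$\Phi(S):=\mathbb EX_S^2=\int_{(0,1)\setminus I_S}Q(w)^2\,dw+S\int_{I_S}\frac{dw}{w}. \tag{6}$$

**Theorem 3.5 (All attainable payoffs).** *Let $\alpha>0$ have finite second moment. A pair $(S,R)$ is attained by an outcome if and only if*

$$\mu^2/4\le S\le M/4\qquad\text{and}\qquad S\le R\le\Phi(S)-3S.$$

*An outcome has $R=\Phi(S)-3S$ if and only if $X$ has the law of $X_S$ and $X>\rho$ almost surely.*

*Proof.* For a nonnegative $Y$ with finite second moment, $\mathbb E(Y-p)_+=\max_{0\le w\le1}(K_Y(w)-pw)$. Multiplying by $p$ and maximizing first over $p$ gives

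$$\max_p\mathbb E\pi(Y,p)=\sup_{0<w\le1}\frac{K_Y(w)^2}{4w}. \tag{7}$$

*Necessity.* In any outcome, $S\ge\max_p\mathbb E\pi(X,p)$. By (7), $K_X(w)\le2\sqrt{Sw}$ for all $w$. Taking $w=1$ gives $S\ge\mu^2/4$. Also $K_X\le K$, so $K_X\le K_S$ with equality at $1$. Hence $X\preceq_{\rm cx}X_S$. Lemma 3.1 now gives

$$4S\le R+3S=\mathbb E[X^2;X>\rho]\le\mathbb EX^2\le\Phi(S)\le M .$$

This proves all the stated inequalities. The equality $R+3S=\Phi(S)$ holds exactly when $X>\rho$ almost surely and $\mathbb EX^2=\mathbb EX_S^2$. The latter means that $X$ and $X_S$ have the same law.

*Sufficiency.* By (5) and (7),

$$\max_p\mathbb E\pi(X_S,p)=\min\{S_0,S\}.$$

If $\mu^2/4\le S\le S_0$, apply Lemma 3.2 to $X_S$. The resulting outcome has supplier profit $S$, and it trades almost surely by Lemma 3.1. So $R=\Phi(S)-3S$.

If $S_0\le S\le M/4$, then $I_S$ is empty and $\Phi(S)=M$, so Theorem 3.3 attains the upper bound.

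Finally, no information on either side gives $(\mu^2/4,\mu^2/4)$, and full information gives $(M/4,M/4)$. Convexity supplies the lower boundary $R=S$ and every point between the two boundaries. ∎

On the upper boundary, Lemma 3.1 gives $2\rho=\mathbb E[X\mid\rho]=\mathbb E[\alpha\mid\rho]$. Consequently

$$4S=\mu^2+\operatorname{Var}\big(\mathbb E[\alpha\mid\rho]\big),$$

so every such outcome with $S>\mu^2/4$ gives the supplier some information about demand.

The outcomes built above can leave the supplier indifferent between prices. A small perturbation makes its tie-breaking harmless.

**Proposition 3.6.** *Let $(S,R)$ be attainable and let $0<\varepsilon<1$. There is an information structure under which every equilibrium has payoffs $S'\ge(1-\varepsilon)S$ and $R'\ge(1-\varepsilon)R$.*

*Proof.* Take an outcome attaining $(S,R)$, and let $u(x)=1-\varepsilon x/(1+x)$. Show the supplier $\rho$ with probability $u(X)$, and a blank message otherwise. The retailers see this message too, and their estimate remains $X$.

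After the message $r$, the profit from a price $p$ with $\Pi_{\nu_r}(p)>0$ is proportional to $\Pi_{\nu_r}(p)\,\mathbb E_pu$. Here $\mathbb E_p$ is expectation under the probability measure proportional to $(x-p)_+\nu_r(dx)$.

For $p>r$, the density of this measure with respect to the one for $r$ is proportional to $(x-p)_+/(x-r)$. This ratio is nondecreasing on $(r,\infty)$ and strictly increasing where positive. Since $u$ is strictly decreasing, $\mathbb E_pu<\mathbb E_ru$ unless $\nu_r$ restricted to $(r,\infty)$ is a single atom. In that case the atom is at $2r$, the two expectations agree, and $\Pi_{\nu_r}(p)<\Pi_{\nu_r}(r)$.

So every best response to the message $r$ is at most $r$, and it earns at least as much as $r$. As $u\ge1-\varepsilon$, both bounds follow. ∎

## 4. Optimal Information

### 4.1. What to disclose

For the standard demand distributions, the policy of Theorem 3.3(b) can be written down.

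**Theorem 4.1.** *Suppose that $\alpha$ has a density $f$ such that $j(a)=a^3f(a)/(2S_0)$ is quasi-concave on $(0,\infty)$. Then there is a distribution function $J$ with $J(0)=0$, $J=j$ almost everywhere on $(0,r^*)$, and $J(r^*)=1$. Given $\alpha$, draw the recommended price $\rho$ from $J$ conditioned on $[0,\alpha]$. With $X=\alpha$, this is an outcome with all the properties in Theorem 3.3(b).*

*Proof.* By Lemma 3.1, $\mathbb E[\alpha\mid\alpha>r^*]=2r^*$ and $\bar F(r^*)=S_0/(r^*)^2$. Hence, for $0<p\le r^*$,

$$\int_p^{r^*}\pi(a,p)\frac{2S_0}{a^3}\,da+\int_{r^*}^\infty\pi(a,p)f(a)\,da=\frac{S_0}{(r^*)^2}\Big[(r^*-p)^2+p(2r^*-p)\Big]=S_0. \tag{8}$$

If $j>1$ throughout some interval $(p,r^*)$, then (8) gives $\Pi_F(p)>S_0$, which is impossible. So $j(c)\le1$ at points $c<r^*$ arbitrarily close to $r^*$.

Next, $f(a)$ and $2S_0a^{-3}$ have the same integral over $(r^*,\infty)$. If $j\le1$ there, they would agree almost everywhere, contradicting $M<\infty$. So $j(z)>1$ for some $z>r^*$.

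Given $0<a<a'<r^*$, choose $c\in(a',r^*)$ with $j(c)\le1$. Quasi-concavity gives $j(c)\ge\min\{j(a),j(z)\}$, so $j(a)\le1$. It then gives $j(a')\ge\min\{j(a),j(z)\}=j(a)$. Thus $j$ is nondecreasing and at most $1$ on $(0,r^*)$. Also $j(0+)=0$, because $f$ is integrable. This proves that $J$ exists.

The joint law of $(\alpha,\rho)$ is $\mathbf 1_{\{r\le a\}}f(a)J(a)^{-1}\,da\,J(dr)$. The posterior after $r$ is therefore proportional to the measure with density $2S_0a^{-3}$ on $(r,r^*)$ and $f(a)$ on $(r^*,\infty)$. By (8), this measure earns exactly $S_0$ at every price in $[r,r^*]$ and at most $S_0$ at lower prices. At prices $p>r^*$ it earns $\Pi_F(p)\le S_0$.

So both $r$ and $r^*$ are optimal, and $S=S_0$. By construction $\rho\le\min\{\alpha,r^*\}$, and Lemma 3.1 gives the remaining claims. ∎

The hypothesis holds whenever $\alpha$ or $\log\alpha$ has a log-concave density. This covers the uniform, gamma, Weibull and lognormal distributions, and Pareto distributions with finite variance.

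### 4.2. What to learn

We now maximize $R+\lambda S$ over the information of both tiers. Following LMK, call $F$ *strictly DGMRD* if $m(r)/r$ is strictly decreasing on $(0,H)$, where $H$ is the upper end of the support. Then $r^*$ is the unique positive fixed point of $m$. Put

$$y(t)=\frac{t+m(t)}2,\qquad g(t)=\bar F(t)\,y(t)^2 .$$

**Theorem 4.2.** *Let $F$ be continuous and strictly DGMRD, with finite second moment. Suppose that its support is an interval with endpoints $L<H\le\infty$, and that $F(r^*)>0$.*

*(a) For $\mu^2/4\le S<S_0$, the equation $g(t)=S$ has exactly two solutions $t_1<r^*<t_2$ in $[L,H)$, and*

$$\Phi(S)=\mathbb E[\alpha^2;\alpha\notin(t_1,t_2)]+S\log\frac{\bar F(t_1)}{\bar F(t_2)}.$$

*Under any information structure attaining $(S,\Phi(S)-3S)$, the retailers learn $\alpha$ exactly when $\alpha\notin[t_1,t_2]$. The rest of the law of $X$ has density $2S/x^3$ on $[y(t_1),y(t_2)]$.*

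*(b) For $0\le\lambda<3$, a unique attainable pair maximizes $R+\lambda S$, and it has $S<S_0$. Its value of $S$ solves*

$$\log\frac{\bar F(t_1)}{\bar F(t_2)}+\frac{t_2}{y(t_2)}-\frac{t_1}{y(t_1)}=3-\lambda \tag{9}$$

*if this equation has a solution in $[\mu^2/4,S_0)$, and equals $\mu^2/4$ otherwise.*

*Proof.* (a) The change of variable $w=\bar F(t)$ is a decreasing homeomorphism from $[L,H)$ to $(0,1]$, with inverse $Q$. We have $K(w)=2wy(t)$, and so

$$\frac{K(w)^2}{4w}=g(t),\qquad \frac{d}{dw}\frac{K(w)^2}{4w}=y(t)\big(t-y(t)\big).$$

The derivative has the sign of $t-m(t)$. Hence $g$ increases strictly from $g(L)=\mu^2/4$ to $g(r^*)=S_0$, and then decreases strictly. It tends to $0$ at $H$, since $K(w)^2/w\le\int_0^wQ^2$.

This gives $t_1$ and $t_2$, and $I_S=(w_2,w_1)$ with $w_i=\bar F(t_i)$. The formula for $\Phi$ and the law of $X$ follow from (6) and Theorem 3.5, because $\sqrt{S/w_i}=y(t_i)$.

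For $p\notin(t_1,t_2)$, the maximizer $w=\bar F(p)$ of $K(w)-pw$ satisfies $K_S(w)=K(w)$. Hence $\mathbb E(X-p)_+=\mathbb E(\alpha-p)_+$. Equality in Jensen's inequality means that, almost surely, the retailers' posterior does not put mass on both sides of $p$. Apply this to $t_1$, $t_2$ and all nonnegative rationals outside $(t_1,t_2)$. The posterior is then either a point mass or carried by $[t_1,t_2]$.

(b) Write $\Phi(S)=M-\int_{w_2}^{w_1}(Q(w)^2-S/w)\,dw$ and $y_i=y(t_i)$. On $(\mu^2/4,S_0)$, the inverse function theorem gives $w_i'(S)=1/(y_i(t_i-y_i))$. Therefore

$$(t_i^2-y_i^2)\,w_i'(S)=1+t_i/y_i ,$$

and differentiation shows that $\Phi'(S)$ is the left side of (9).

As $S$ rises, $t_1$ rises and $t_2$ falls. The ratio $t/y(t)=2/(1+m(t)/t)$ is increasing by the DGMRD property. So $\Phi'$ is strictly decreasing, and it tends to $0$ as $S\uparrow S_0$. Also $\Phi$ is continuous and equals $M$ from $S_0$ on. By Theorem 3.5 we are maximizing $\Phi(S)-(3-\lambda)S$, and the claims follow. ∎

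The blurred estimates follow a Pareto law with exponent two. LMK single out this law as the one that makes the supplier indifferent over an interval of prices. Theorem 4.2 shows that retailers who can design their information choose to create it.

**Example 4.3 (Exponential distribution).** Let $\alpha$ be exponential with mean $1$, so that $r^*=1$, $S_0=1/e$ and $M=2$. Theorem 4.1 gives $J(r)=r^3e^{1-r}/2$ for $r<1$, with an atom of size $1/2$ at $1$. For $\lambda=0$, put $z=(1+t_2)/(1+t_1)$. Then $t_2-t_1=2\log z$, and (9) becomes

$$2\log z+\frac{(z-1)^2}{z\log z}=3 .$$

Numerically, $z\approx2.647$, $t_1\approx0.182$ and $t_2\approx2.129$. Table 1 compares the resulting payoffs.

| Retailers' information | Supplier's information | $S$ | $R$ | No-trade probability |
|---|---|---|---|---|
| none | none | 0.250 | 0.250 | 0 |
| exact | exact | 0.500 | 0.500 | 0 |
| exact | none | 0.368 | 0.736 | 0.632 |
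| exact | retailer-optimal | 0.368 | 0.896 | 0 |
| retailer-optimal | retailer-optimal | 0.291 | 0.979 | 0 |

*Table 1. Exponential demand with mean 1. The second and third rows are the two markets of LMK.*

## 5. Market Performance

### 5.1. Retail competition

By (1), each of the usual objectives is a positive multiple of $R+\lambda S$. Retailer profit and consumer surplus have $\lambda=0$, total welfare has $\lambda=2(n+1)/(n+2)$, and industry profit has $\lambda=n+1$.

**Corollary 5.1.** *Let $\alpha>0$ have finite second moment.*

*(i) If $n\ge3$, industry profit is maximized only at the full-information payoffs $(M/4,M/4)$.*

*(ii) If $n=2$, industry profit is maximized exactly by the outcomes in which the retailers are informed and trade almost surely.*

*(iii) Among outcomes with informed retailers, the outcome of Theorem 3.3(b) maximizes retailer profit, consumer surplus and total welfare for every $n$. If $n=1$, it also maximizes industry profit.*

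*(iv) Under the assumptions of Theorem 4.2, each objective in (iii) is strictly higher in some outcome in which the retailers are not informed.*

*Proof.* By (3), $R+\lambda S=\mathbb E[X^2;X>\rho]+(\lambda-3)S$. The first term is at most $M$, with equality exactly when $X=\alpha>\rho$ almost surely. Together with $S\le M/4$, this proves (i) and (ii). All objectives in (iii) have $\lambda<3$. So (iii) follows from Theorem 3.3, and (iv) follows from Theorem 4.2(b). ∎

LMK find that the comparison of realized industry profits changes form between $n\le2$ and $n\ge3$. The corollary shows that the same threshold governs expected profits over all the information structures considered here.

### 5.2. Third-degree price discrimination

Consider now a monopolist with zero marginal cost that sells directly to a population of markets. Fix $\theta>0$. A market has a scale $b>0$, a choke price $\alpha>0$ and demand

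$$b\,\big(1-(p/\alpha)^\theta\big)_+ .$$

The joint law of $(b,\alpha)$ is arbitrary, subject to $\mathbb Eb<\infty$ and $\mathbb E[b\alpha]<\infty$. For $\theta=1$, this is the setting of Pigou and Robinson with heterogeneous slopes and intercepts. The first-best surplus of a market is $v=\theta b\alpha/(1+\theta)$.

A *segmentation* is any signal about $(b,\alpha)$, together with an optimal per-unit price $\rho$ for each signal. In this subsection, $S$ denotes profit and $C$ denotes consumer surplus. Let $r^*$ be an optimal uniform price and $S_0$ its profit. Let $S_1$ be the profit when $(b,\alpha)$ is observed.

**Theorem 5.2.** *Let $k=(2+\theta)/(1+\theta)$. Every segmentation satisfies*

$$C+kS=\mathbb E[v;\alpha>\rho]. \tag{10}$$

*The Pareto frontier of attainable pairs is the segment $C=\mathbb Ev-kS$ with $S_0\le S\le S_1$. Consumer surplus and total surplus are both maximized at its endpoint $S=S_0$, which is attained with $\rho\le r^*$. There, each exceeds its value under the uniform price $r^*$ by exactly $\mathbb E[v;\alpha<r^*]$.*

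*Proof.* Put $\pi(a,p)=p(1-(p/a)^\theta)_+$ and $\pi(0,p)=0$, and reweight the population by $b/\mathbb Eb$. Optimal pricing is then condition (2) under the new measure, with $X=\alpha$. Let $\nu_r$ denote the reweighted posteriors.

The right derivative of $\Pi_{\nu_r}$ at $r$ is

$$d=\int_{a>r}\big(1-(1+\theta)(r/a)^\theta\big)\,\nu_r(da),$$

and the left derivative is $d-\theta\nu_r(\{r\})$. As in Lemma 3.1, $d=0$ and $\nu_r(\{r\})=0$.

A market served at price $r$ has consumer surplus $v-br+br(r/\alpha)^\theta/(1+\theta)$. Adding $k$ times its profit gives

$$v+\frac{br}{1+\theta}\big(1-(1+\theta)(r/\alpha)^\theta\big).$$

The second term integrates to zero over served markets because $d=0$. This proves (10). Hence $C\le\mathbb Ev-kS$, and clearly $S_0\le S\le S_1$.

Since $\pi(a,p)\le a$, Lemma 3.2 applies under the reweighted measure. Draw $\rho$ given $\alpha$ as in that lemma, independently of $b$. Then $S=S_0$, and $\rho<\alpha$ almost surely because $\nu_r(\{r\})=0$. The strict concavity argument of Theorem 3.3(b) gives $\rho\le r^*$.

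Full information also serves every market, so mixtures of these two segmentations attain the whole segment. Since $k>1$, both $C$ and $C+S$ are maximized at $S_0$. Comparing with (10) for the constant price $r^*$ gives the stated gain. ∎

As $\theta\to\infty$, the demand curves approach unit demand and $k\to1$. The formula then takes the form of the efficient edge of the surplus triangle of Bergemann, Brooks and Morris (2015).

## 6. Conclusions

We determined all equilibrium payoffs of a linear vertical market in which the retailers have common information that includes the supplier's. The MRD fixed-point equation ties downstream surplus to two quantities: the supplier's profit, and the second moment of the demand estimate over the states with trade. Disclosure can always restore trade without raising the supplier's profit. What remains is a moment problem in the convex order, and (5) solves it.

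For managers, the value of sharing demand data with a price-setting supplier comes entirely from the states in which no order would otherwise be placed. Capturing that value requires commitment to a disclosure rule.

Two questions remain open. With informed retailers, and in Theorem 5.2, we found the Pareto frontier but not the full set of dominated payoffs. We also did not treat retailers who hold different information, or a supplier who knows something that they do not.
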